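# Depth, Width and Prompt Size in In-Context Score Operator Learning: A Sharp Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context diffusion model receives $n$ samples from an unseen task and returns that task's score. We determine how the best attainable accuracy depends on the architecture. Suppose the task family has $r$ parameters, the network has $L$ attention layers, and each prompt sample contributes $B$ bits of keys and values per layer. The optimal excess score-matching risk, in the worst case over such families, is

$$\frac1n+(nB)^{-\left(1-\left(\frac r{r+2}\right)^L\right)}$$

up to logarithmic factors. One layer therefore turns a parametric problem into one with the nonparametric rate $n^{-2/(r+2)}$, and every further layer improves the exponent. With polylogarithmic $B$, the parametric rate requires $(1+o(1))\log\log n/\log(1+2/r)$ layers. The lower bound is unconditional and allows full self-attention, arbitrary feed-forward maps and unlimited pretraining. For networks built from pooling and cross-attention, the same exponents persist even when the network is wider than the data. Finally, on an explicit one-parameter family, one cross-attention layer with two features attains the parametric rate up to logarithms, while every mean embedding needs nearly $n$ features to do so.

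## 1 Introduction

In-context diffusion models generate from a new distribution that is specified only by a prompt of examples. Xu, Shen, Lu, Liao and Lai [1] formulate this as learning a score operator. They show that attention represents the empirical score exactly and prove a generalization bound. Their experiments give two further findings. Attention to the prompt usually outperforms conditioning on a kernel mean embedding, and performance deteriorates as the task family becomes richer.

Their bound explains neither finding. Its context term depends on the dimension of the data manifold, and it is attained by a fixed kernel estimator that makes no use of the task family. Classical statistics does not explain them either, since a known family with $r$ parameters can be learned at rate $1/n$. The missing question is how much of the information in a prompt a given architecture can extract.

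We answer this question with matching upper and lower bounds. Our main contributions are as follows.

- We determine the optimal risk as a joint function of prompt size, depth, key–value size and task dimension (Theorem 1). Repeated mean pooling attains it, and no transformer does better in the worst case.
- For pooling and cross-attention networks, we prove that the depth hierarchy survives when a whole sample fits inside one feature (Theorem 2). The proof rests on a stability inequality for sums of arbitrary features.
- We separate cross-attention from mean embeddings on densities with a moving jump (Theorem 3).

### 1.1 Related work

Mean-embedding score operators were introduced in [2], and the advantage of attention over pooling was observed for neural processes in [3]. Fu et al. [4] prove that diffusion transformers attain the optimal prompt rate on Hölder families with a finite-dimensional latent parameter, using models of size polynomial in $n$. Ching et al. [5] give efficient rate-optimal transformers for in-context regression. These results give sufficient architectures. Our concern is which architectures are necessary.

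The closest conceptual work is that of Raj and Reddy [6], who view depth as a sequence of adaptive pooling rounds. We use the same view and obtain the minimax exponents. Lower bounds for representing specific functions are known for sum pooling [7] and for transformers [8, 9]. Our bounds instead concern statistical risk on i.i.d. prompts.

The proof of Theorem 1 builds on communication-constrained estimation [10, 11] and round elimination [12]. Interaction is known to help in distributed and private inference [13, 14], and geometric recursions of exponents occur in batched bandits [15, 16]. The upper bound combines local covering numbers [17] with random signed buckets [18]. Theorem 2 needs a different argument, because high-precision sums can encode individual samples [19].

**Organization.** Section 2 gives the setup and Section 3 the optimal operator. Section 4 states the results and outlines the proofs. Section 5 discusses limitations. Complete proofs are in Appendix A.

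## 2 Problem Setup

### 2.1 Background on Diffusion Models

Fix a probability measure $\bar\rho$ with bounded support in $\mathbb R^D$. A *task* is a density $f$ with respect to $\bar\rho$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\bar\rho)$, and $|\cdot|$ for the Euclidean norm.

For $X\sim f$ and $Y=X+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$, let
$$G_f(y,\sigma)=\mathbb E[X\mid Y=y].$$
The score is $(G_f-y)/\sigma^2$. An in-context score operator is therefore a denoiser $G(y,\sigma)$ that also depends on a prompt $X_1,\dots,X_n$. The prompt is drawn i.i.d. from $f$, independently of the *query* $(Y,\sigma)$. The risk is

$$\mathcal E(G,f)=\int_0^\infty \mathbb E\,|G(Y,\sigma)-G_f(Y,\sigma)|^2\,\frac{d\sigma}{\sigma^3}.$$

After the substitution $\sigma=\sigma(t)/\alpha(t)$, this is the excess denoising score-matching loss of [1], with weight $\beta(t)/2$ and all noise levels included. The mismatched estimation identity [20] states that, for a fixed task $g$,

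$$\mathcal E(G_g,f)=\mathrm{KL}(f\|g).\tag{1}$$

### 2.2 Task Families

**Assumption 1 (Task dimension $r$).** Every $f\in\mathcal P$ satisfies $\frac12\le f\le\frac32$. For $0<\varepsilon\le R$, every $\varepsilon$-separated subset of a ball of radius $R$ in $(\mathcal P,\|\cdot\|)$ has at most $C_0(R/\varepsilon)^r$ elements.

The first condition is the quasi-uniformity assumption of [1] with fixed constants. It implies

$$\tfrac16\|f-g\|^2\le \mathrm{KL}(f\|g)\le2\|f-g\|^2.\tag{2}$$

An *$r$-parameter family* is a family $\{f_\theta:\theta\in[-1,1]^r\}$ with values in $[\frac12,\frac32]$ such that $\|f_\theta-f_{\theta'}\|\asymp|\theta-\theta'|$, with constants depending only on $r$. Such a family satisfies Assumption 1.

Throughout, $r$ is a positive integer and
$$a=\frac r{r+2}.$$
The constants $c,C$ depend only on $r$ and $C_0$, and $n$ exceeds such a constant.

### 2.3 Network Classes

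**Networks of depth $L$ and bandwidth $B$.** In each of $L$ layers, token $i$ emits a message in $\{0,1\}^B$. The message is an arbitrary measurable function of $i$, $X_i$, the query, and all messages from earlier layers. The output is an arbitrary function of the query and all messages.

This class contains every transformer with $L$ attention layers in which the keys and values of one prompt sample occupy at most $B$ bits per layer. Indeed, the state of a token is determined by its own sample, the query, and the keys and values computed so far. The residual stream, feed-forward maps, positional encodings and attention pattern are unrestricted.

**Pooling networks of depth $L$, width $m$ and precision $b$.** Layer $\ell$ computes

$$z_\ell=\sum_{i=1}^n\phi_\ell(X_i;\,y,\sigma,z_1,\dots,z_{\ell-1}),\qquad \phi_\ell\in\{0,\dots,2^b-1\}^m,$$

with arbitrary measurable features $\phi_\ell$. The output is an arbitrary function of $(y,\sigma,z_1,\dots,z_L)$. Such a network has bandwidth $mb$.

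A layer whose features depend on the query is a *cross-attention layer*. In fixed-point arithmetic, a softmax readout is a ratio of such sums. In particular, the Nadaraya–Watson operator of [1] is one such layer with $D+1$ features.

A *mean-embedding operator* is a pooling network with one layer whose features ignore the query, as in [2].

In both classes, the *transcript* is the list of messages or of sums. Networks may depend arbitrarily on the task family, so our lower bounds hold after any amount of pretraining.

## 3 Methodology

The optimal operator uses each layer to shrink a ball that contains the task. Resolving a ball of radius $R$ to accuracy $\varepsilon$ takes about $(R/\varepsilon)^r$ test functions. Packing them into $m$ features multiplies the variance by about $(R/\varepsilon)^r/m$. A layer can therefore reach the accuracy defined by

$$nm\,\varepsilon^2\approx(R/\varepsilon)^r.$$

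Iterating this relation produces the exponent $1-a^L$.

**Algorithm 1 (Repeated mean pooling).** Fix radii $1=\varepsilon_0\ge\dots\ge\varepsilon_L$ and any $f_0\in\mathcal P$. For $\ell=1,\dots,L$:

1. Pool the features that Lemma 2 assigns to the ball of radius $10\varepsilon_{\ell-1}$ about $f_{\ell-1}$ and to the accuracy $\varepsilon_\ell$.
2. Choose a task in this ball whose feature means match the pooled means to within $\varepsilon_\ell$. If there is none, choose any task in the ball.
3. Round the chosen task to a point $f_\ell$ of a fixed maximal $\varepsilon_\ell$-separated subset of $\mathcal P$.

Return $G=G_{f_L}$.

The output is an exact score. By (1), its risk equals the expected KL divergence from the task to the law $f_L$ generated by exact reverse diffusion.

## 4 Theoretical Results

### 4.1 Risk Analysis

**Theorem 1 (Scaling law).**

(a) Let $\mathcal P$ satisfy Assumption 1, and let $L\ge1$ and $B\ge C\log^2n$. Some pooling network of depth $L$ and bandwidth at most $B$, with query-independent features, satisfies
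$$\sup_{f\in\mathcal P}\mathcal E(G,f)\le C\left[\frac{\log n}{n}+\Big(\frac{\log^3n}{nB}\Big)^{1-a^L}\right].$$

(b) Let $L,B\ge1$ and $D\ge CLB\log(nLB)$. There is an $r$-parameter family on $\mathbb R^D$ such that every network of depth $L$ and bandwidth $B$ satisfies
$$\sup_\theta\mathcal E(G,f_\theta)\ge c\left[\frac1n+\Big(\frac1{nBL^3}\Big)^{1-a^L}\right].$$

Some condition on the size of a sample is needed in (b), since this class can broadcast the whole prompt once a sample fits in $B$ bits. For pooling and cross-attention networks, the hierarchy persists beyond that point.

**Theorem 2 (Wide networks).** Let $p=Lm(b+\log_2n)\le\sqrt n$. There is an $r$-parameter family on $\mathbb R^D$ with $D\le C\log n$, supported on $2^D$ points, such that every pooling network of depth $L$, width $m$ and precision $b$ satisfies
$$\sup_\theta\mathcal E(G,f_\theta)\ge n^{-(1-a^L)}\exp\big(-C\sqrt{\log n\,\log p}\big).$$
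The features may depend on the query.

**Theorem 3 (Cross-attention versus mean embeddings).** Let $\bar\rho$ be uniform on $[0,1]$, and let
$$f_\theta=\tfrac12+\mathbf 1_{[\theta,\theta+1/2]},\qquad\theta\in[0,\tfrac12].$$

(a) Every mean-embedding operator of width $m$ and precision $b$ has
$$\sup_\theta\mathcal E(G,f_\theta)\ge \frac{c}{\sqrt{nm(b+\log_2 n)}}.$$

(b) One cross-attention layer with two binary features achieves
$$\sup_\theta\mathcal E(G,f_\theta)\le \frac{C\log^4n}{n}.$$

These theorems have the following implications.

1. **Shallow models suffer a curse of task dimension.** With one layer and polylogarithmic bandwidth, the optimal worst-case rate is $n^{-2/(r+2)}$ up to logarithms. More training tasks cannot improve it.

2. **Depth and width trade at an exact rate.** Up to logarithms, reaching risk $1/n$ at depth $L$ requires bandwidth $n^{a^L/(1-a^L)}$. This is $n^{r/2}$ when $L=1$. At polylogarithmic bandwidth, it requires depth $(1+o(1))\log\log n/\log(1+2/r)$. Both amounts also suffice.

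3. **The query helps when tasks differ locally.** Query dependence does not change the worst-case law. On the jump family, however, the query tells the network where to look, and this saves a factor of nearly $n$ in width. That family has task dimension $2$, so Theorem 1(a) shows that Theorem 3(a) is sharp up to logarithms at precision $b\asymp\log n$.

### 4.2 Proof Outline

The hard family is built from $L$ generations of nested cubes in parameter space. Inside each cube, the density varies along fresh orthogonal directions. To learn the position inside a cube, a layer must either know the cube already or measure the directions of all candidate cubes at once. We show that layer $\ell$ learns almost nothing beyond the cube of generation $\ell$.

For Theorem 1(b), the reason is that a short message correlates with few of these directions. For Theorem 2, a message may contain a whole sample, so we must use the fact that only sums are retained. Lemma 5 shows that the probability of each non-negligible value of a sum is stable, in ratio, under small perturbations that a few quadratic forms do not detect. A ratio bound is needed because later layers reuse the same prompt.

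## 5 Conclusion

We determined the optimal risk of in-context score operators as a function of prompt size, depth, bandwidth and task dimension. Depth supplies rounds of adaptive measurement, and each round multiplies the remaining gap in the exponent by $r/(r+2)$.

The results have three limits. They concern what an architecture can achieve with unrestricted feature maps, and do not address optimization. The scaling law is a worst case over families: the hard families depend on $n$ and are not uniformly smooth in $\theta$. Finally, full self-attention with bandwidth above the size of a sample is covered by neither lower bound.

## Appendix A. Proofs for Section 4

### A.1 A Two-Point Bound

**Lemma 1.** Let $\tau(y,\sigma)$ be the total variation distance between the transcripts under tasks $f$ and $f'$ at the query $(y,\sigma)$. Let $\bar{\mathbb E}$ denote expectation when $X\sim\bar\rho$. Then
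$$\mathcal E(G,f)+\mathcal E(G,f')\ge\frac14\int_0^\infty\bar{\mathbb E}\big[|G_f-G_{f'}|^2(1-\tau)\big]\frac{d\sigma}{\sigma^3}.$$
If $\tau\le\frac12$ everywhere, the right side is at least $\|f-f'\|^2/72$.

*Proof.* Under either task, the density of $Y$ lies between $\frac12$ and $\frac32$ times its density under $\bar\rho$. Integrate the inequality
$$|G-G_f|^2+|G-G_{f'}|^2\ge\tfrac12|G_f-G_{f'}|^2$$
against the common part of the two transcript laws, which has mass $1-\tau$. The last claim follows from (1) and (2). ∎

If $\|f-f'\|^2\le1/(4n)$, Pinsker's inequality puts the two prompt laws within total variation $\frac12$. Hence every operator has worst-case risk at least $c/n$ on every $r$-parameter family.

### A.2 Proof of Theorem 1(a)

**Lemma 2 (One layer).** Let $\mathcal P'$ be a ball of radius $R\le10$ in $\mathcal P$, and let $\varepsilon\le R$. Suppose that $m\ge C\log n$ and
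$$n\varepsilon^2\ge C\log n\,\Big(1+\frac{(R/\varepsilon)^r\log n}{m}\Big).\tag{3}$$
Then there are at most $m$ features of precision $O(\log n)$ whose sums determine an estimate $\hat f\in\mathcal P'$ with
$$\mathbb P_f(\|\hat f-f\|>9\varepsilon)\le n^{-r-3}\qquad\text{for all }f\in\mathcal P'.$$

*Proof.* **Test functions.** For each $s=2^i\varepsilon\le R$ with $i\ge0$, take a maximal $s$-separated subset of $\mathcal P'$. For each pair $g,g'$ in it with $6s\le\|g-g'\|\le18s$, form the test function $e=(g-g')/\|g-g'\|$.

By Assumption 1 there are at most $C(R/\varepsilon)^r$ test functions. Each has $\|e\|=1$ and $\|e\|_\infty\le1/\varepsilon$. If $f,f'\in\mathcal P'$ satisfy $\|f-f'\|\ge8\varepsilon$, choose $s$ with $8s\le\|f-f'\|<16s$. The nearest net points then give a test function with
$$\langle e,f-f'\rangle\ge6s-2s\ge4\varepsilon.$$

**Features.** Let $T=\lceil C'\log n\rceil$. Divide the test functions evenly into $\lfloor m/T\rfloor$ buckets, and let $H\ge1$ bound the bucket size. By (3) we may take $n\varepsilon^2\ge C''H\log n$, with $C''$ as large as needed.

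For each nonempty bucket, form $T$ independent sums $\phi=\sum\pm e$ with uniform random signs. Discard those with $\|\phi\|>2\sqrt H$. By Markov's inequality, each sum is discarded with probability at most $\frac14$.

Fix a pair at distance at least $8\varepsilon$, and let $e$ be its test function. Conditioning on all signs except that of $e$ shows that a sum from its bucket has $|\langle\phi,f-f'\rangle|\ge4\varepsilon$ with probability at least $\frac12$. The probability that no retained sum has this property is therefore at most $(3/4)^T$.

A maximal $\varepsilon/(8\sqrt H)$-separated subset of $\mathcal P'$ has $n^{O(r)}$ points. For large $C'$, one choice of signs works for all its pairs at distance at least $8\varepsilon$. Fix this choice. Moving a task to its nearest net point changes each $\langle\phi,f\rangle$ by at most $\varepsilon/4$. Consequently, for all $f,f'\in\mathcal P'$,

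$$\|f-f'\|>9\varepsilon\ \Longrightarrow\ \max_\phi|\langle\phi,f-f'\rangle|>3\varepsilon.\tag{4}$$

**Estimation.** Under $f$, each feature has variance at most $6H$ and is bounded by $H/\varepsilon$. By Bernstein's inequality, its empirical mean is within $\varepsilon/2$ of $\langle\phi,f\rangle$, except with probability $2e^{-cn\varepsilon^2/H}$. There are $n^{O(r)}$ features, so the total failure probability is at most $n^{-r-3}$.

Round the features to multiples of $\varepsilon/2$. After an affine change of units, they are integers of $O(\log n)$ bits. Choose $\hat f\in\mathcal P'$ such that every $\langle\phi,\hat f\rangle$ is within $\varepsilon$ of the corresponding pooled mean. Outside the failure event $f$ itself qualifies, and (4) gives $\|\hat f-f\|\le9\varepsilon$. ∎

We now prove the theorem. We may assume $L\le n$, since the claimed bound is already of order $\log n/n$ at $L=n$. Take $b\asymp\log n$ as in Lemma 2 and $m=\lfloor B/b\rfloor$. Set

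$$\zeta=\frac{C_1\log^3n}{nB},\qquad\varepsilon_\ell^2=\max\Big\{\zeta^{1-a^\ell},\frac{C_1\log n}{n}\Big\}.$$

Then $(\varepsilon_{\ell-1}/\varepsilon_\ell)^r\le\varepsilon_\ell^2/\zeta$. For large $C_1$, condition (3) therefore holds with $R=10\varepsilon_{\ell-1}$ and $\varepsilon=\varepsilon_\ell$.

Each layer of Algorithm 1 has at most $Cn^{r/2}$ possible centers. Apply Lemma 2 with a union bound over all layers and all centers whose ball contains $f$. This accounts for the reuse of the prompt. By induction, $\|f_L-f\|\le10\varepsilon_L$ with probability at least $1-Cn^{-2}$. Equations (1) and (2) finish the proof. ∎

### A.3 The Hard Family

Fix $U\ge n$ and an even integer $\nu\ge2$. Both are chosen later. Our target lower bound is $cU^{-(1-a^L)}$.

If $U^{a^L}\le16^{1/(1-a)}$, the target is at most a constant times $1/n$. It then follows from Section A.1, applied to $f_\theta=1+\theta\cdot x/(2r)$ on $\{\pm1\}^r$. Assume from now on that $U^{a^L}>16^{1/(1-a)}$.

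**Scales.** Put $\delta_0=1$ and
$$N_\ell=\big\lceil(U\delta_{\ell-1}^2)^{1/(r+2)}\big\rceil,\qquad\delta_\ell=\frac{\delta_{\ell-1}}{2N_\ell}.$$
Whenever $U\delta_{\ell-1}^2\ge1$, we have $U\delta_\ell^2\ge(U\delta_{\ell-1}^2)^a/16$. Induction gives $U\delta_\ell^2\ge16^{-1/(1-a)}U^{a^\ell}\ge1$ for $\ell\le L$. Thus

$$\frac{\delta_\ell^2}{N_\ell^r}\le\frac1U,\qquad\delta_1\le U^{-1/(r+2)},\qquad\delta_L^2\ge cU^{-(1-a^L)}.\tag{5}$$

**Cubes.** A node $w$ of level $\ell$ has a center $c_w$ and an inner cube $Q_w=c_w+[-\delta_\ell,\delta_\ell]^r$. Its outer cube is concentric and has twice the side length. The root has inner cube $[-1,1]^r$.

For $\ell<L$, divide $Q_w$ into $N_{\ell+1}^r$ equal cubes. These are the outer cubes of the children of $w$. The tree has at most $2U^{r/2}$ nodes.

**Data.** Let $\bar\rho$ be uniform on the points
$$(x',x_0)\in\{\pm1\}^{D-1}\times\{\pm\kappa\},\qquad\kappa^2=\frac1{8\log(8D)}.$$
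Attach to each node a vector $\chi_w(x')\in\{\pm1\}^r$, so that all entries of all these vectors are $\nu$-wise independent uniform signs.

This is possible when $D\ge C\nu\log U$. Read $x'$ as the coefficients of a polynomial of degree below $\nu$ over a sufficiently large binary field. Then take one bit of its value at each of the required number of distinct points.

Finally, at level $L$ only, multiply $\chi_w$ by $\operatorname{sign}(x_0)$. This preserves $\nu$-wise independence.

**Densities.** Let $\psi(z)=z\min\{1,(2-|z|_\infty)_+\}$. For $w$ of level $\ell$, put
$$\psi_w(\theta)=\delta_\ell\,\psi\Big(\frac{\theta-c_w}{\delta_\ell}\Big),\qquad A_w=\psi_w-\sum_{w'\text{ child of }w}\psi_{w'}.$$
Define
$$f_\theta=1+c_1\sum_wA_w(\theta)\cdot\chi_w.$$

**Lemma 3.** For small $c_1=c_1(r)$, this is an $r$-parameter family.

*Proof.* The map $A_w$ is $C$-Lipschitz, is bounded by $C\delta_\ell$, and vanishes off the interior of the outer cube of $w$. On the inner cube of a child $w'$, it equals the constant $c_{w'}-c_w$. At any $\theta$, at most one node per level has $A_w(\theta)\ne0$. Since $\sum_\ell\delta_\ell\le2$, we get $|f_\theta-1|\le\frac12$ for small $c_1$.

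By orthonormality, $\|f_\theta-f_{\theta'}\|=c_1\eta$, where
$$\eta^2=\sum_w|A_w(\theta)-A_w(\theta')|^2.$$
At almost every $\theta$, at most two of the maps $A_w$ have nonzero derivative. They belong to the deepest node whose inner cube contains $\theta$ and to one of its children. Hence $\eta\le C|\theta-\theta'|$.

For the converse, we use the telescoping identity $\sum_wA_w(\theta)=\theta$. Let $\ell$ be the deepest level at which $\theta$ and $\theta'$ share an inner cube. Earlier levels contribute nothing to $\theta-\theta'$, and each remaining level contributes at most $2\eta$.

Suppose a level beyond $\ell+2$ contributes. Then one of the two points lies in an inner cube of level $\ell+2$, while the other lies outside the inner cube of its parent. Thus $|\theta-\theta'|\ge\delta_{\ell+2}$. For $K\ge2$, the levels beyond $\ell+K$ therefore contribute at most $C2^{-K}|\theta-\theta'|$ in total. A large constant $K$ gives $|\theta-\theta'|\le4(K+1)\eta$. ∎

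**The meta-distribution.** Choose a uniformly random path $w_0,\dots,w_L$ from the root. Put $s_\ell=c_{w_{\ell+1}}-c_{w_\ell}$ for $\ell<L$. Put $s_L=\pm\delta_Le_1$ with a uniform sign, and $\theta=c_{w_L}+s_L$. The vectors $s_\ell$ are independent and centered. Define

$$f^{(\ell)}=1+c_1\sum_{i<\ell}s_i\cdot\chi_{w_i}.$$

These are densities with values in $[\frac12,\frac32]$. For $\ell\le L$, the density $f^{(\ell)}$ is determined by $w_\ell$. Moreover $f^{(L+1)}=f_\theta$.

Let $1\le\ell\le L$ and $h=f^{(j)}-f^{(\ell)}$ with $j\ge\ell$. Given $w_{\ell-1}$, let $\mathcal X_i$ be the set of sign functions attached to its descendants of level $i$. Then $|\mathcal X_i|\ge N_\ell^r$ for $i\ge\ell$. For any fixed linear map $\Lambda$ into a Hilbert space,

$$\mathbb E\big[\|\Lambda h\|^2\mid w_{\ell-1}\big]\le C\sum_{i\ge\ell}\frac{\delta_i^2}{|\mathcal X_i|}\sum_{\chi\in\mathcal X_i}\|\Lambda\chi\|^2.\tag{6}$$

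The cross terms vanish because $s_i$ is centered and independent of $w_0,\dots,w_i$.

**Lemma 4.** Suppose that, for each query, the transcript law under $f_\theta$ is within total variation $\frac14$, on average over $\theta$, of a law that does not depend on $s_L$. Then
$$\mathbb E_\theta\,\mathcal E(G,f_\theta)\ge c\delta_L^2\ge c'U^{-(1-a^L)}.$$

*Proof.* Given $w_L$, the two possible tasks are
$$f_\pm=g(x')\pm\Delta\,\chi(x')\operatorname{sign}(x_0),\qquad\Delta=c_1\delta_L,$$
where $\chi$ is a sign function. For each query, their transcripts are within total variation $\frac12$ on average over $w_L$.

Let $\bar g$, $\bar\chi$ and $t$ be the posterior means of $g$, $\chi$ and $\operatorname{sign}(x_0)$ under $\bar\rho$. Since $x'$ and $x_0$ are independent under this posterior, the last coordinate of $G_{f_\pm}$ equals
$$\kappa\,\frac{\bar gt\pm\Delta\bar\chi}{\bar g\pm\Delta\bar\chi t}.$$
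Hence
$$|G_{f_+}-G_{f_-}|\ge\frac{2\kappa\Delta\bar g\,|\bar\chi|(1-t^2)}{\bar g^2-\Delta^2\bar\chi^2t^2}\ge\kappa\Delta|\bar\chi|(1-t^2).$$

Let $\sigma\in[\kappa,2\kappa]$. The probability that $x'\ne\operatorname{sign}(y')$ is at most $De^{-1/(8\kappa^2)}=\frac18$. So with probability at least $\frac12$, the posterior of $x'$ puts mass at least $\frac34$ on one point. This event does not depend on $w_L$, and on it $|\bar\chi|\ge\frac12$.

Independently of this event, $\bar{\mathbb E}(1-t^2)^2\ge c$, because $\sigma/\kappa\in[1,2]$. Averaging Lemma 1 over $w_L$ gives the lower bound
$$c\Delta^2\int_\kappa^{2\kappa}\kappa^2\sigma^{-3}\,d\sigma=\tfrac38c\Delta^2.$$
Now apply (5). ∎

Lemma 4 uses only noise levels of order $(\log D)^{-1/2}$. It is therefore unaffected by early stopping below that level.

### A.4 Proof of Theorem 1(b)

Take $\nu=2L(B+2)$ and $U=C_2n\nu L^2$. Fix a query, and write $h_A=\mathbb E_{\bar\rho}[h\mid A]$.

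**A message correlates with few directions.** For a unit vector $(\alpha_\chi)$, the $\nu$-th moment of $\sum\alpha_\chi\chi$ equals that of a Rademacher sum. It is therefore at most $\nu^{\nu/2}$. Hölder's inequality gives the standard level-one bound

$$\sum_\chi\chi_A^2\le\nu\,\bar\rho(A)^{-2/\nu}.\tag{7}$$

**One layer.** Given the messages of the first $\ell-1$ layers, each $X_i$ is confined to a set $A_i$. The samples remain independent, with laws $f(\cdot\mid A_i)$. Layer $\ell$ reveals which of at most $2^B$ subsets $A'$ of $A_i$ contains $X_i$. Under a task $f$, this subset has probability
$$q_f(A')=\bar\rho(A'\mid A_i)\,\frac{f_{A'}}{f_{A_i}}\le3\,\bar\rho(A'\mid A_i).$$

For a second task $f+h$, put $\eta=h_{A'}/f_{A'}$. Then
$$\frac{q_{f+h}}{q_f}=\frac{1+\eta}{1+\mathbb E_{q_f}\eta},\qquad 1+\mathbb E_{q_f}\eta\ge\frac13.$$
Bounding KL by the chi-squared divergence gives

$$\mathrm{KL}(q_{f+h}\|q_f)\le9\,\mathbb E_{q_f}\eta^2\le108\sum_{A'}\bar\rho(A'\mid A_i)\,h_{A'}^2.\tag{8}$$

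**An auxiliary transcript.** Generate a transcript whose layer $\ell$ uses the conditional probabilities $q_{f^{(\ell)}}$. Its law does not depend on $s_L$. The law of its first $\ell-1$ layers depends only on $w_{\ell-1}$.

Couple it with the true transcript one layer at a time. The total variation distance between the two is at most $\sum_\ell\mathbb E\,\tau_\ell$. Here $\tau_\ell$ is the distance between the conditional laws of layer $\ell$ under $f_\theta$ and under $f^{(\ell)}$, evaluated at the auxiliary history.

That history is independent of $s_{\ell-1},\dots,s_L$ given $w_{\ell-1}$. We may therefore apply (6) with $\Lambda h=h_{A'}$. Combining it with Pinsker's inequality, (8), (7) and (5) yields

$$(\mathbb E\,\tau_\ell)^2\le\frac{C\nu}{U}\sum_{i=1}^n\mathbb E\sum_{A'}\bar\rho(A'\mid A_i)\,\bar\rho(A')^{-2/\nu},$$

where the expectations now include $\theta$.

For any law $q\le3\bar\rho(\cdot\mid A)$ on at most $2^B$ subsets of $A$, Jensen's inequality gives
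$$\mathbb E_q\,\bar\rho(A'\mid A)^{-2/\nu}\le(3\cdot2^B)^{2/\nu}.$$
Applying this once per layer bounds each of the $n$ summands by $(3\cdot2^B)^{2L/\nu}\le2$. Thus, for large $C_2$,
$$\mathbb E\,\tau_\ell\le C\sqrt{n\nu/U}\le\frac1{4L}.$$

Lemma 4 now applies. Together with the bound $c/n$ from Section A.1, it proves the theorem. ∎

### A.5 Stability of Pooled Sums

Let $\Phi$ be a feature map and $S_s=\sum_{i\le s}\Phi(X_i)$. For $h$ with $\int h\,d\bar\rho=0$, define
$$u_s^h(q)=\mathbb E\Big[\sum_{i\le s}h(X_i)\,\Big|\,S_s=q\Big],\qquad X_i\overset{\text{i.i.d.}}\sim\bar\rho.$$
Norms of $u_s^h$ are taken under this law of $S_s$. Write $P_f(q)=\mathbb P_f(S_n=q)$.

Let $f,f'$ be densities with values in $[\frac12,\frac32]$. Put $h=f'-f$ and $f_t=f+th$. Differentiating the product density gives

$$\frac d{dt}P_{f_t}(q)=n\,\mathbb E\big[h(X_1)\mathbf 1\{S_n=q\}\big],\qquad X_1\sim\bar\rho,\quad X_2,\dots,X_n\sim f_t.\tag{9}$$

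Since $f_t\ge\frac12$, each of $X_2,\dots,X_n$ can be generated by a fair coin toss. On heads it is drawn from $\bar\rho$, and on tails from the density $2f_t-1$.

Condition on the coins, and group $X_1$ with $s-1$ samples that came up heads. This group is i.i.d. from $\bar\rho$ and enters $S_n$ only through its sum. By exchangeability, we may replace $h(X_1)$ in (9) by $u_s^h/s$, evaluated at the group's sum. We call this the *grouping step*.

**Lemma 5.** Let $\log_2n\le p\le\sqrt n$. Put $k=\lceil e^{\sqrt{\log n\log p}}\rceil$, and let $d$ be the largest integer with $k^d\le n/4$. Define
$$\omega_\Phi(h)=\Gamma\Big(\|h\|_\infty+\sum_{j<d}\|u^h_{k^j}\|_2\Big),\qquad\Gamma=e^{C\sqrt{\log n\log p}}.$$
Then, for every $q$,
$$P_{f'}(q)\ge\big(1-\omega_\Phi(f'-f)\big)P_f(q)-e^{-2p}.$$

*Proof.* We use Rosenthal's inequality in the form given in [21]. For independent centered variables $\xi_i$ and $p\ge2$,
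$$\Big\|\sum\xi_i\Big\|_p\le C\sqrt p\,\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+Cp\,\Big(\sum\|\xi_i\|_p^p\Big)^{1/p}.$$

The sum $S_{ks}$ is a function of $k$ independent group sums. Hence $u^h_{ks}$ is a conditional expectation of a sum of $k$ independent copies of $u^h_s$. Since $k^{1/p}\le C$,
$$\|u_{ks}^h\|_p\le C\sqrt{pk}\,\|u_s^h\|_2+Cp\,\|u_s^h\|_p.$$
Starting from $\|u_1^h\|_p\le\|h\|_\infty$ and iterating gives

$$\|u^h_{k^d}\|_p\le(Cp)^d\sqrt k\,\Big(\|h\|_\infty+\sum_{j<d}\|u^h_{k^j}\|_2\Big).\tag{10}$$

Apply the grouping step with $s=k^d$ whenever there are enough heads. This fails with probability at most $e^{-cn}$. The right side of (9) becomes $\mathbb E[V\mathbf 1\{S_n=q\}]$, where
$$\|V\|_p\le4k\,\|u_s^h\|_p+ne^{-cn/p}\|h\|_\infty.$$
Write $\omega=\omega_\Phi(h)$. Since $d\le\sqrt{\log n/\log p}$ and $p\le\sqrt n$, (10) gives $\|V\|_p\le\omega/(2e^2)$ when the constant in $\Gamma$ is large.

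In (9), the event $\{S_n=q\}$ has probability at most $2P_{f_t}(q)$. Hölder's inequality therefore gives
$$\Big|\frac d{dt}P_{f_t}(q)^{1/p}\Big|\le\frac{\omega}{e^2p}.$$

The lemma is trivial if $\omega\ge1$ or $P_f(q)<e^{-2p}$. Otherwise $P_f(q)^{1/p}\ge e^{-2}$, and so
$$P_{f'}(q)\ge(1-\omega/p)^pP_f(q)\ge(1-\omega)P_f(q).\qquad∎$$

**Lemma 6.** Suppose $S_s$ takes at most $e^p$ values, where $p\ge1$. Let $\mathcal X$ be an orthonormal set of centered sign functions. Then
$$\sum_{\chi\in\mathcal X}\|u_s^\chi\|_2^2\le C\big(sp+|\mathcal X|p^2\big).$$

*Proof.* Put $I(q)=-\log\mathbb P(S_s=q)$. For a unit vector $\alpha$, the function $g=\sum\alpha_\chi\chi$ has variance $1$ and is bounded by $|\mathcal X|^{1/2}$. For $0<\lambda\le|\mathcal X|^{-1/2}$, Jensen's inequality gives
$$\lambda u_s^g(q)\le I(q)+s\log\mathbb Ee^{\lambda g}\le I(q)+s\lambda^2.$$
Optimizing over $\lambda$ and $\alpha$ yields
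$$\Big(\sum_\chi u_s^\chi(q)^2\Big)^{1/2}\le2\sqrt{sI(q)}+|\mathcal X|^{1/2}I(q).$$
Finally, $\mathbb P(I>p+x)\le e^{-x}$. Hence $\mathbb EI\le Cp$ and $\mathbb EI^2\le Cp^2$. ∎

### A.6 Proof of Theorem 2

Use the hard family with $\nu=2$ and $U=n\Theta^{r+2}$, where
$$\Theta=C_3L\,\Gamma\,p\log n\le e^{C\sqrt{\log n\log p}}.$$
Then $D\le C\log n$ suffices. Fix a query, and let $\Pi_\ell(f)$ be the law of $(z_1,\dots,z_\ell)$ under $f$.

For a fixed history $z_{<\ell}$, let $\Phi[z_{<\ell}]$ stack the features that the first $\ell$ layers use along that history. The transcript equals $z_{\le\ell}$ exactly when
$$\sum_i\Phi[z_{<\ell}](X_i)=z_{\le\ell}.$$
There are at most $2^p$ transcripts. Applying Lemma 5 to each one and summing gives

$$\mathrm{TV}\big(\Pi_\ell(f),\Pi_\ell(f')\big)\le\mathbb E_{z_{<\ell}\sim\Pi_{\ell-1}(f)}\min\big\{1,\omega_{\Phi[z_{<\ell}]}(f'-f)\big\}+e^{-p}.\tag{11}$$

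Define $e_0=0$ and
$$e_\ell=\max_{\ell\le j\le L+1}\mathbb E_\theta\,\mathrm{TV}\big(\Pi_\ell(f^{(\ell)}),\Pi_\ell(f^{(j)})\big).$$

Apply (11) with $f=f^{(\ell)}$ and $f'=f^{(j)}$, and put $h=f'-f$. The integrand lies in $[0,1]$. We may therefore draw $z_{<\ell}$ from $\Pi_{\ell-1}(f^{(\ell-1)})$ instead, at an average cost of $e_{\ell-1}$.

After this change, $\Phi[z_{<\ell}]$ is independent of $h$ given $w_{\ell-1}$. For every $s\le n$, inequality (6) with $\Lambda h=u_s^h$, together with Lemma 6 and (5), gives
$$\mathbb E\|u_s^h\|_2^2\le C\delta_\ell^2\Big(\frac{np}{N_\ell^r}+p^2\Big)\le Cp^2\Big(\frac nU+\delta_1^2\Big)\le\frac{Cp^2}{\Theta^2}.$$
Also $\|h\|_\infty\le C\delta_1\le C/\Theta$. Hence, for large $C_3$,
$$\mathbb E\,\omega\le \frac{C\Gamma p\log n}{\Theta}\le\frac1{8L}.$$

Since $e^{-p}\le1/(8L)$, we obtain $e_\ell\le e_{\ell-1}+1/(4L)$, and so $e_L\le\frac14$. The density $f^{(L)}$ does not depend on $s_L$. Lemma 4 now gives the lower bound $c(n\Theta^{r+2})^{-(1-a^L)}$, which proves the theorem. ∎

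### A.7 Proof of Theorem 3

**Part (a).** Let $p=m(b+\log_2n)$ and $N=\lceil2\sqrt{np}\rceil$. For $0\le j<N$, put
$$h_j=f_{(j+1)/(2N)}-f_{j/(2N)}.$$
These functions are centered and have disjoint supports up to null sets. They satisfy $|h_j|\le1$ and $\|h_j\|^2=1/N$.

Every signed sum $g=\sum\pm h_j$ is bounded by $1$. Hoeffding's lemma and the argument of Lemma 6 give $u_s^g(q)\le\sqrt{2sI(q)}$. Choosing the signs separately for each $q$, and using $\mathbb EI\le p$, we get
$$\sum_j\|u_s^{h_j}\|_1\le\sqrt{2sp}.$$

Apply the grouping step using all heads. Then $s=1+\mathrm{Bin}(n-1,\frac12)$ and $\mathbb E[1/s]\le2/n$. Let $\tau_j$ be the total variation distance between the embeddings under the $j$-th pair of tasks. By (9),
$$\sum_j\tau_j\le\frac n2\,\mathbb E\frac{\sqrt{2sp}}{s}\le\sqrt{np}\le\frac N2.$$
Some pair therefore has $\tau_j\le\frac12$. The embedding does not depend on the query, so Lemma 1 gives risk at least $1/(144N)$.

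**Part (b).** We first show that the denoiser depends only locally on the density.

*Locality.* Let $y_0$ be the point of $[0,1]$ nearest to $y$, and let $\pi$ be the posterior density of $X$ under $\bar\rho$. It is log-concave, with maximum $K=\pi(y_0)$. Since $\pi(x)\le Ke^{-(x-y_0)^2/(2\sigma^2)}$, we have $K\ge1/(3\sigma)$.

If $\pi(x)=Ke^{-v}$, log-concavity between $y_0$ and $x$ gives
$$K|x-y_0|\le \frac v{1-e^{-v}}\le1+v.$$
Thus $\pi(x)\le Ke^{1-K|x-y_0|}$. In particular, $|G_f-y_0|\le C/K$.

For any function $g$ with values in $[\frac12,\frac32]$, put $G_g=\int xg\pi/\int g\pi$. Then
$$G_g-G_f=\frac{\int(x-G_f)(g-f)\pi}{\int g\pi}.$$
The preceding bounds give

$$|G_g-G_f|\le C\int_0^1e^{-|x-y_0|/(6\sigma)}\,|g-f|\,dx.\tag{12}$$

Let $Z=\{0,\frac12,1,\theta,\theta+\frac12\}$ and $R=\operatorname{dist}(y_0,Z)$. Since $|y_0-X|\le\sigma|\xi|$, we have $\mathbb P(R\le x)\le C(x+\sigma)$.

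*Small noise.* For $\sigma\le\sigma_0:=\log^2n/n$, output the denoiser of the uniform law. It equals $G_g$ for the constant function $g\equiv f(y_0)$. By (12), its error is at most $C\sigma e^{-R/(6\sigma)}$. The mean squared error is therefore at most $C\sigma^3$, and this range contributes at most $C\sigma_0$ to the risk.

*Larger noise.* For $\sigma>\sigma_0$, let $w=24\sigma\log n$ and $W=[y_0-w,y_0+w]$. The two features are the indicators of $W\cap[0,\frac12]$ and $W\cap(\frac12,1]$.

On each of these intervals, $f$ is a monotone step function with values in $\{\frac12,\frac32\}$, and the direction of monotonicity is known. Such a function is determined by its integral. On each interval, let $g$ be the function of this form whose integral is closest to the empirical frequency. Set $g=1$ elsewhere, and output $G_g$.

By Bernstein's inequality, with probability at least $1-n^{-4}$, both frequencies are accurate to within
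$$\eta=C\sqrt{\min(w,1)\log n/n}\le w/2.$$
On this event, $g$ and $f$ differ inside $W$ on at most two intervals, each of length at most $\eta$. There are two cases.

- If $R\le w$, then (12) bounds the error by $C(\eta+n^{-2})$. This case has probability at most $C\min(w,1)$.
- If $R>w$, then $f$ is constant on $W$, and $g=f$ within distance $w/2$ of $y_0$. The error is at most $Cn^{-2}$.

The error never exceeds $1$. Hence the mean squared error is at most
$$C\min(w,1)^2\,\frac{\log n}{n}+Cn^{-4}.$$
Integrating against $\sigma^{-3}\,d\sigma$ over $(\sigma_0,\infty)$ gives $C\log^4n/n$. Adding the small-noise contribution completes the proof. ∎
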